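# A short existence proof for multi-cluster invariant tori of Kuramoto networks with weak adaptive coupling

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the theorem of Feketa, Schaum, and Meurer on multi-cluster invariant tori of adaptive Kuramoto networks. We assume that the oscillators of a cluster share their natural frequency and their number of incoming links from each other cluster, and that the plasticity satisfies an explicit smallness condition. The coupling strengths are eliminated, and the torus is obtained from one contraction estimate for the cluster phases. Our smallness condition does not involve the frequencies. It is implied by the original one when the inter-cluster link counts are positive, so the original theorem follows in full. Zero link counts are covered too, unless the network has exactly one inter-cluster link. For that case, a counterexample shows that the original inequalities are not sufficient.

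## I. Introduction

In neural circuits, the strength of a connection changes with the activity of the cells it joins [1]. Kuramoto networks with adaptive coupling are a basic model of this feedback [2]. Such a network may split into clusters of oscillators with identical phases, while the couplings between the clusters keep changing. The geometric object behind this behavior is an invariant torus with one angle per cluster.

For static coupling, invariance conditions for cluster formations are given in [3] in terms of frequencies and link counts. Feketa, Schaum, and Meurer [4, Theorem 3] obtain the adaptive counterpart by adding two inequalities for the plasticity parameters. Their argument builds a sequence of tori of auxiliary systems from two theorems on linear extensions of flows on a torus. It then bounds the derivatives of these tori, compares consecutive ones through a partial differential equation, and passes to the limit. The stability study [5] refers back to this argument, and we know of no other proof of the theorem. In [6], Fenichel theory provides an invariant graph over the phases for sufficiently fast adaptation, but without an explicit threshold.

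In this paper, we work with single trajectories instead of tori. Each coupling strength is an explicit integral over the past of the phases, so the cluster phases obey a closed equation with memory. For weak plasticity, Picard iteration shows that exactly one solution on the whole time axis passes through each point, and these solutions fill the torus. Apart from calculus and uniqueness for ordinary differential equations, the proof needs only Banach's fixed point theorem.

The ingredients have a long history. Adaptive couplings are eliminated by variation of constants in the work on continuum limits [7]. A contraction on trajectories with an exponential weight is the idea of the Lyapunov–Perron method; see [8] for center manifolds and [9] for inertial manifolds. Closest to our argument are the special solutions of Ryabov and Driver for equations with small delay [10], [11]. None of these results is used below. Our contribution is an arrangement of these ideas in which only the phases are unknown, no cut-off of the nonlinearity is needed, and the constant is good enough to recover [4, Theorem 3].

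Section II fixes the model and the notion of an invariant torus. Section III contains the main result and its proof. Section IV treats the exceptional topology with a single inter-cluster link, and Section V closes with a discussion.

### Notation

We write $\mathcal T_m=\mathbb R^m/2\pi\mathbb Z^m$ and identify functions on $\mathcal T_m$ with periodic functions on $\mathbb R^m$. For $x\in\mathbb R^m$ we put $|x|=\sum_s|x_s|$. The expression $s=\overline{1,m}$ means $s\in\{1,\dots,m\}$. All references to [4] concern its arXiv version.

## II. Invariant tori of adaptive networks

### A. The network and its cluster formations

Let $A=[a_{ij}]$, with $a_{ij}\in\{0,1\}$ and $a_{ii}=0$, be the adjacency matrix of a directed graph on $N$ nodes. We consider

$$
\begin{aligned}
\dot\theta_i&=w_i+\sum_{j=1}^N a_{ij}k_{ij}\sin(\theta_j-\theta_i), && i=\overline{1,N},\\
\dot k_{ij}&=-\gamma k_{ij}+\mu\Gamma(\theta_j-\theta_i), && i,j=\overline{1,N},
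\end{aligned}\tag{1}
$$

where $\theta_i\in\mathcal T_1$, $k_{ij},w_i\in\mathbb R$, $\gamma,\mu>0$, and $\Gamma\in C^1(\mathcal T_1)$ with

$$\delta:=\max\{\max|\Gamma|,\ \max|\Gamma'|\}>0.$$

The right-hand side is $C^1$, so solutions are determined by their initial values. Let $\mathcal P=\{\mathcal P_1,\dots,\mathcal P_m\}$, $m>1$, be a partition of the nodes into nonempty clusters. Let $c_{out}$ be the number of pairs $(i,j)$ with $a_{ij}=1$ and $i,j$ in different clusters.

**Definition 1** ([4, Definition 1 and (19)]). An *invariant toroidal manifold corresponding to $\mathcal P$* is a set

$$
\mathcal M=\{(\theta,k):\ \theta_i=\varphi_s\ \text{ for } i\in\mathcal P_s,\ s=\overline{1,m},\quad k=u(\varphi),\quad \varphi\in\mathcal T_m\},\tag{2}
$$

with continuous $u:\mathcal T_m\to\mathbb R^{N\times N}$, such that solutions of (1) starting in $\mathcal M$ stay in $\mathcal M$ for all $t\ge0$.

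The variables $k_{ij}$ with $a_{ij}=0$ do not act on the others and may be kept or discarded.

### B. An auxiliary inequality

For real $a,b,x,y$ with $|a|,|b|\le R$,

$$
|a\sin x-b\sin y|\le\sqrt{(a-b)^2+R^2(x-y)^2}.\tag{3}
$$

Indeed, by the mean value theorem the difference equals $(a-b)\sin\xi+\kappa(x-y)\cos\xi$ for some $\xi\in\mathbb R$ and $|\kappa|\le R$. The Cauchy–Schwarz inequality gives (3).

## III. Multi-clustering under weak plasticity

### A. Main result

**Theorem 1.** *Suppose that system (1) and the partition $\mathcal P$ satisfy the following conditions:*

- **(A1)** *all nodes of $\mathcal P_s$ have the same natural frequency $\bar w_s$, $s=\overline{1,m}$;*
- **(A2)** *for all $s\ne r$ there is an integer $c_{sr}\ge0$ with $\sum_{j\in\mathcal P_r}a_{ij}=c_{sr}$ for every $i\in\mathcal P_s$;*
- **(B)** *with $c_{sum}:=\sum_{s}\sum_{r\ne s}c_{sr}$,*

$$q:=2\sqrt5\,\frac{\mu\delta}{\gamma^2}\,c_{sum}<1.$$

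*Then (1) has an invariant toroidal manifold (2) corresponding to $\mathcal P$. The function $u$ is Lipschitz and $|u_{ij}|\le\mu\delta/\gamma$. Moreover, $u_{ij}\equiv\mu\Gamma(0)/\gamma$ if $i,j$ lie in the same cluster, and $u_{ij}\not\equiv0$ otherwise.*

**Corollary 1** ([4, Theorem 3]). *Let (A1) and (A2) hold with positive integers $c_{sr}$. Suppose that*

- **(A3)** *with $c_{max}=\max_s\sum_{r\ne s}c_{sr}$, $w_{min}=\min_i|w_i|$, and $w_{max}=\max_i|w_i|$, we have $w_{min}>\mu\gamma^{-1}\delta c_{max}$ and*

$$
4\frac{\mu\delta}{\gamma^2}\sqrt{c_{out}}\;c_{sum}\,\frac{w_{max}+\mu\gamma^{-1}\delta c_{max}}{w_{min}-\mu\gamma^{-1}\delta c_{max}}<1.\tag{4}
$$

*Then the conclusions of Theorem 1 hold. They also hold if some $c_{sr}$ are zero, provided that $c_{out}\ne1$.*

*Proof.* The last fraction in (4) is at least $1$. If $c_{out}\ge2$, which is automatic for positive $c_{sr}$, then $4\sqrt{c_{out}}\ge\sqrt{32}>2\sqrt5$, so (4) implies (B). If $c_{out}=0$, then $q=0$. ∎

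**Remark 1.** In [4], the constants $c_{sr}$ are natural numbers, although [4, Remark 3] also mentions graphs without links. If zero is counted as a natural number, Corollary 1 leaves out only the case $c_{out}=1$. Section IV shows that the statement is false in that case.

### B. Proof of Theorem 1

The proof has three steps. We reduce (1) to an equation for the cluster phases, solve this equation by a contraction, and read off the torus from uniqueness. Throughout, $R=\mu\delta/\gamma$.

*Step 1: Elimination of the couplings.* For a continuous $\psi:\mathbb R\to\mathbb R^m$ and $s,r=\overline{1,m}$, put $\psi_{sr}=\psi_r-\psi_s$ and

$$
K_{sr}[\psi](t)=\mu\int_{-\infty}^t e^{-\gamma(t-\tau)}\Gamma(\psi_{sr}(\tau))\,d\tau,\qquad
F_s[\psi]=\bar w_s+\sum_{r\ne s}c_{sr}K_{sr}[\psi]\sin\psi_{sr}.
$$

Then $|K_{sr}[\psi]|\le R$, so $F[\psi]$ is bounded, and

$$
\tfrac{d}{dt}K_{sr}[\psi]=-\gamma K_{sr}[\psi]+\mu\Gamma(\psi_{sr}).\tag{5}
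$$

By (A1), (A2), and (5), every solution of

$$
\dot\psi(t)=F[\psi](t),\qquad t\in\mathbb R,\tag{6}
$$

yields a solution of (1), namely

$$
\theta_i=\psi_s,\qquad k_{ij}=K_{sr}[\psi]\qquad(i\in\mathcal P_s,\ j\in\mathcal P_r).\tag{7}
$$

Indeed, links inside a cluster contribute $\sin0=0$ to $\dot\theta_i$, and each of the $c_{sr}$ links from $\mathcal P_r$ contributes $K_{sr}[\psi]\sin\psi_{sr}$.

*Step 2: The contraction.* Let $E(t)=e^{\gamma|t|/2}$. Let $X$ be the Banach space of continuous $\psi:\mathbb R\to\mathbb R^m$ with $\|\psi\|=\sup_t|\psi(t)|/E(t)<\infty$. For $\varphi\in\mathbb R^m$ define

$$
(T_\varphi\psi)(t)=\varphi+\int_0^tF[\psi](\tau)\,d\tau .
$$

Since $F[\psi]$ is bounded, $T_\varphi\psi\in X$ for every continuous $\psi$. Hence the solutions of (6) with $\psi(0)=\varphi$ are exactly the fixed points of $T_\varphi$ in $X$.

Let $\psi,\chi\in X$ and $d=\|\psi-\chi\|$. Then $|\psi_{sr}(t)-\chi_{sr}(t)|\le dE(t)$. Since $E(\tau)\le E(t)e^{\gamma(t-\tau)/2}$ for $\tau\le t$,

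$$
|K_{sr}[\psi](t)-K_{sr}[\chi](t)|\le\mu\delta\,dE(t)\int_{-\infty}^te^{-\gamma(t-\tau)/2}d\tau=2R\,dE(t).\tag{8}
$$

Applying (3) to each term of $F$ gives

$$|F[\psi](t)-F[\chi](t)|\le c_{sum}\sqrt{(2R)^2+R^2}\;dE(t)=\sqrt5\,R\,c_{sum}\,dE(t).$$

As $\left|\int_0^tE(\tau)\,d\tau\right|\le2E(t)/\gamma$, we obtain $\|T_\varphi\psi-T_\varphi\chi\|\le qd$.

By (B) and Banach's theorem, (6) has exactly one solution $\psi^\varphi$ with $\psi^\varphi(0)=\varphi$. Since $T_\varphi$ and $T_{\varphi'}$ differ by the constant $\varphi-\varphi'$, we also have $\|\psi^\varphi-\psi^{\varphi'}\|\le|\varphi-\varphi'|+q\|\psi^\varphi-\psi^{\varphi'}\|$, that is,

$$
\|\psi^\varphi-\psi^{\varphi'}\|\le\frac{|\varphi-\varphi'|}{1-q}.\tag{9}
$$

*Step 3: The torus.* Define

$$u_{ij}(\varphi)=K_{sr}[\psi^\varphi](0)\qquad(i\in\mathcal P_s,\ j\in\mathcal P_r).$$

This function is Lipschitz by (8) and (9). Adding a vector of $2\pi\mathbb Z^m$ to a solution of (6), or shifting it in time, gives another solution. By uniqueness,

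$$
\psi^{\varphi+2\pi n}=\psi^\varphi+2\pi n\quad(n\in\mathbb Z^m),\qquad
\psi^{\psi^\varphi(t)}=\psi^\varphi(t+\cdot)\quad(t\in\mathbb R).
$$

The first identity shows that $u$ is a function on $\mathcal T_m$. The second gives $u_{ij}(\psi^\varphi(t))=K_{sr}[\psi^\varphi](t)$. Thus the solution (7) with $\psi=\psi^\varphi$ starts at the point of $\mathcal M$ over $\varphi$ and lies in $\mathcal M$ for all $t\in\mathbb R$. Hence $\mathcal M$ is invariant.

The bound on $u_{ij}$ and its value within a cluster follow from the definition of $K_{sr}$. Finally, if $u_{ij}\equiv0$ with $s\ne r$, then (5) gives $\Gamma(\varphi_r-\varphi_s)=0$ for all $\varphi$, which contradicts $\delta>0$. ∎

**Remark 2.** If $\mathbb R^m$ carries the norm $2\max_s|x_s|$, the same proof works with $2c_{max}$ in place of $c_{sum}$. Hence (B) may be replaced by $4\sqrt5\,\mu\delta c_{max}<\gamma^2$. This condition depends on the graph only through the largest number of inter-cluster links entering a node.

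### C. Numerical example

The first example of [4] has five all-to-all connected nodes, clusters of sizes $3$ and $2$, $\gamma=1$, and $\Gamma=\cos$. Here $\delta=1$, $c_{sum}=5$, $c_{max}=3$, and $c_{out}=12$. For the cluster frequencies $1/2$ and $\sqrt2/3$ used there, inequality (4) already fails at $\mu=0.012$. Theorem 1 provides the torus for all $\mu<1/(10\sqrt5)\approx0.0447$ and any two cluster frequencies.

## IV. Interconnection topology with a single inter-cluster link

This section is not needed for the proofs above. It shows that the restriction $c_{out}\ne1$ in Corollary 1 cannot be removed, and that the constant in (B) is close to the best possible. The obstruction is a pair of non-real eigenvalues, as in known counterexamples for inertial manifolds [9].

**Proposition 1.** *Let $N=2$, $\mathcal P=\{\{1\},\{2\}\}$, $a_{12}=1$, $a_{21}=0$, and*

$$
\gamma=1,\quad\mu=0.23,\quad\Gamma(x)=1+\tfrac1{30}\sin30x,\quad w_1=100,\quad w_2=100+\tfrac{\sqrt3}2\mu .
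$$

*Then (A1), (A2), and (A3) hold with $c_{12}=1$ and $c_{21}=0$, but (1) has no invariant toroidal manifold of the form (2). The same network shows that $2\sqrt5\approx4.47$ in (B) cannot be replaced by $4.2$.*

*Proof.* Conditions (A1) and (A2) are immediate. We have $c_{out}=c_{sum}=c_{max}=1$, $\delta=31/30$, and $\mu\delta<0.238$. The left-hand side of (4) is less than $0.952\cdot100.44/99.76<1$, so (A3) holds. Also $4.2\,\mu\delta<1$.

The variables $x=\theta_2-\theta_1$ and $y=k_{12}/\mu$ satisfy

$$
\dot x=\mu\left(\tfrac{\sqrt3}2-y\sin x\right),\qquad\dot y=-y+\Gamma(x).\tag{10}
$$

Let $I=[\frac{9\pi}{30},\frac{11\pi}{30}]$, $J=[\frac{29}{30},\frac{31}{30}]$, and $Q=I\times J$. Since $\Gamma$ takes values in $J$, variation of constants gives

$$
\operatorname{dist}(y(t),J)\le e^{-t}\operatorname{dist}(y(0),J),\qquad t\ge0.\tag{11}
$$

Together with

$$\tfrac{31}{30}\sin\tfrac{9\pi}{30}<0.84<\tfrac{\sqrt3}2<0.88<\tfrac{29}{30}\sin\tfrac{11\pi}{30},$$

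this shows that $Q$ is forward invariant.

On $I$ we have $\Gamma\le1$ to the left of $\pi/3$ and $\Gamma\ge1$ to the right, while $\sin x$ is positive and strictly increasing. So $p=(\pi/3,1)$ is the only equilibrium in $Q$. The Jacobian at $p$ is

$$\begin{pmatrix}-\mu/2&-\sqrt3\mu/2\\1&-1\end{pmatrix}.$$

Its trace is negative and its discriminant is $(1-\mu/2)^2-2\sqrt3\mu<0.784-0.796<0$. Thus $p$ is a stable focus.

The divergence of (10) is $-1-\mu y\cos x<0$ on $Q$, so $Q$ contains no periodic orbit by Bendixson's criterion. By the Poincaré–Bendixson theorem, a nonempty compact planar limit set without equilibria is a periodic orbit. Hence every trajectory in $Q$ accumulates at $p$, and therefore converges to $p$. A non-constant one spirals around $p$, so it crosses the line $x=\pi/3$ at a point with $y\ne1$.

Suppose now that an invariant manifold (2) exists. For each $t\ge0$, the time-$t$ map of the torus $\mathcal M$ into itself is homotopic to the identity. It has degree one and is therefore onto. Since $\mathcal M$ is compact, letting $t\to\infty$ in (11) gives $y\in J$ everywhere on $\mathcal M$.

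Take a solution on $\mathcal M$ with $x(0)=9\pi/30$. Its projection $(x,y)$ is a non-constant trajectory in $Q$, so there is $t_*>0$ with $x(t_*)=\pi/3$ and $y(t_*)\ne1$. Put $t_n=t_*+2\pi n/w_2$. Since $\dot\theta_2=w_2$ and $x(t_n)\to\pi/3$, we have $\theta(t_n)\to\theta(t_*)$ in $\mathcal T_2$. Continuity of $u_{12}$ then gives $y(t_*)=\lim_n y(t_n)=1$, a contradiction. ∎

**Remark 3.** The argument of [4] does not use the positivity of the $c_{sr}$, so Proposition 1 points to a gap in it. Estimate (33) of [4] bounds the derivatives of the auxiliary flows uniformly in time, and this can fail even for positive $c_{sr}$. Take two mutually coupled oscillators with equal nonzero frequencies, $\Gamma\equiv1$, and small $\mu$. The first approximation of the couplings is $\mu/\gamma$, and the phase difference in the resulting auxiliary flow obeys $\dot x=-2(\mu/\gamma)\sin x$. At $x=0$, the derivative of this flow equals $e^{2\mu|t|/\gamma}$ for $t<0$, which is unbounded. The weight $E$ in Step 2 allows for such growth.

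## V. Discussion and outlook

Under (A1), (A2), and the smallness condition (B), the multi-cluster torus of an adaptive Kuramoto network comes from existence and uniqueness for the single phase equation (6). This proves [4, Theorem 3] for positive link counts, and for zero link counts whenever $c_{out}\ne1$. The proof uses no auxiliary tori, Green–Samoilenko functions, or derivative estimates for flows. The frequency restrictions in (A3) and the factor $\sqrt{c_{out}}$ do not appear in (B), and the best universal constant in (B) lies between $4.2$ and $2\sqrt5$.

We have addressed existence only. Stability of the clusters depends on the links inside them and is studied in [5] for sufficiently small plasticity. It would be useful to know whether a similar weighted estimate gives an explicit stability threshold.
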